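# Smooth ISS Lyapunov functions for semilinear Hilbert space systems with integrable input kernels

Claude

*Autonomous unpublished manuscript*

**Abstract.** We prove a smooth converse Lyapunov theorem for input-to-state stability (ISS) of systems $\dot x=Ax+f(x,u)+Bu$. Here *smooth* means $C^1$ everywhere and $C^\infty$ away from the origin. States lie in a separable Hilbert space, inputs lie in a Hilbert space, and $f$ is continuous and, on bounded sets, bounded and Lipschitz in the state. The kernel $t\mapsto e^{tA}B$ is assumed to be locally Bochner integrable in the operator norm. This covers arbitrary semigroups with distributed inputs, and analytic semigroups with $p$-admissible input operators, $p<\infty$.

Every ISS system in this class has a smooth, possibly non-coercive, ISS Lyapunov function. It has a smooth coercive one exactly when a shift of its linear part has a coercive quadratic $L^2$-ISS Lyapunov function. Equivalently, the semigroup is similar to a quasi-contraction semigroup and $B$ is 2-admissible. The kernel condition cannot be omitted: we give an ISS transport system with a $C^\infty$ nonlinearity that satisfies this criterion but has no ISS Lyapunov function of class $C^2$ away from the origin, coercive or not.

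**Keywords:** input-to-state stability, converse Lyapunov theorems, semilinear systems, boundary control, smooth approximation

**Mathematics Subject Classification:** 93D30, 93D25, 93C25, 47D06, 46T20

## 1 Introduction

Input-to-state stability (ISS), due to Sontag [16], bounds the state of a control system by a decaying function of the initial state plus a function of the size of the input. For ordinary differential equations, much of its usefulness rests on the theorem of Sontag and Wang [17], which builds on [10]. It states that a system with a locally Lipschitz right-hand side is ISS exactly when it has a coercive ISS Lyapunov function of class $C^\infty$. Nothing is therefore lost by searching among functions that can be differentiated at will. The ISS theory of partial differential equations is surveyed in [12].

In infinite dimensions, the general converse theorems in the literature provide Lipschitz functions. Mironchenko and Wirth [14] treated semilinear equations with distributed inputs. Bachmann and Mironchenko [2] recently treated abstract systems with a sufficiently regular flow, including linear systems with $\infty$-admissible input operators. Other approaches to boundary inputs give up coercivity [6], or let the Lyapunov function depend on the input [21].

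For linear systems on Hilbert spaces one can ask for a quadratic function. Mironchenko and Schwenninger [13] showed that a coercive quadratic $L^2$-ISS Lyapunov function requires a 2-admissible input operator and a semigroup similar to a contraction semigroup. They constructed one when such a semigroup is analytic and exponentially stable and the input operator is $p$-admissible for some $p<2$. They name nonlinear boundary control systems as the eventual target of this line of work.

We show that their quadratic problem decides whether the Sontag–Wang theorem holds for a large class of nonlinear systems. The finite-dimensional smoothing argument is not available here. A Hilbert space has no Lebesgue measure to mollify with. Moreover, approximating a function $V$ together with its derivative gives no control of $DV(x)Ax$ or $DV(x)Bu$ when $A$ and $B$ are unbounded.

**Contribution.** *Consider an ISS semilinear system on a separable Hilbert space that satisfies the assumptions of Section 2 and whose input operator has an integrable kernel. We prove that it has a possibly non-coercive ISS Lyapunov function that is $C^\infty$ away from the origin (Theorem 1). This function can be chosen coercive if and only if a shift of the linear part has a coercive quadratic $L^2$-ISS Lyapunov function (Theorem 3).*

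No compactness of the semigroup or of the input set is assumed, and the nonlinearity need not be differentiable. The criterion does not involve the nonlinearity. Its necessity holds without separability and without the kernel condition (Theorem 2). Its sufficiency can fail without the kernel condition (Theorem 4), because a $C^2$ function cannot distinguish, over short times, boundary inputs of a transport equation that have the same covariance.

The main work is the construction in Section 3. A min–max problem gives a Lyapunov function that has a Lipschitz derivative and also varies slowly along the linear semigroup. Together, these two properties allow us to average it along the semigroup without changing its derivative much.

The construction combines several older ideas:

- inflation of the dynamics, as in [4];
- the inf–sup regularization of Lasry and Lions [9], applied on a space of forcing functions in the spirit of [11];
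- the approximation theorem of Moulis [15];
- a corrector of the kind used in the perturbed test function method [7].

The necessity proof is inspired by Kwapień's Gaussian characterization of Hilbert spaces [8] and by the theory of $C^2$ bump functions [5, Chapter V].

**Notation.** The spaces $X\neq\{0\}$ and $U$ are real Hilbert spaces, and complex spaces are regarded as real ones. We write $L(U,X)$ for the bounded operators, $D$ for the Fréchet derivative, and $s_+=\max\{s,0\}$. The comparison classes $\mathcal K_\infty$ and $\mathcal{KL}$ are the usual ones. The letters $c$ and $C$ denote positive constants that may change from line to line.

## 2 Semilinear systems and their stability

Let $A$ generate a strongly continuous semigroup $T$ on $X$. Let $B\in L(U,X_{-1})$, where $X_{-1}$ is the extrapolation space, and put
$$\Phi_tu=\int_0^tT(t-s)Bu(s)\,ds .$$
The operator $B$ is *$p$-admissible* if $\Phi_t$ maps $L^p(0,t;U)$ into $X$. We study
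$$\dot x=Ax+f(x,u)+Bu \tag{1}$$
under two standing assumptions.

- For every $u\in L^\infty_{\rm loc}([0,\infty);U)$, the map $t\mapsto\Phi_tu$ is continuous with values in $X$. This holds if $B$ is $p$-admissible for some $p<\infty$.
- The map $f:X\times U\to X$ is continuous. On each bounded subset of $X\times U$ it is bounded, and Lipschitz in $x$ uniformly in $u$.

Then (1) has unique maximal continuous mild solutions $\phi(\cdot,x,u)$. The linear system with $f=0$ is denoted by $\Sigma(A,B)$.

**Definition 1 (ISS).** System (1) is *ISS* if its solutions are global and there are $\beta\in\mathcal{KL}$ and $\gamma\in\mathcal K_\infty$ such that
$$\|\phi(t,x,u)\|\le\beta(\|x\|,t)+\gamma(\|u\|_\infty),\qquad t\ge0,\ x\in X,\ u\in L^\infty(0,\infty;U).$$

ISS implies $f(0,0)=0$ and $\beta(s,0)\ge s$.

**Definition 2 (ISS Lyapunov function).** Put
$$\dot V_u(x)=\limsup_{t\downarrow0}\frac{V(\phi(t,x,u))-V(x)}t,\qquad m(u)=\lim_{t\downarrow0}\|u\|_{L^\infty(0,t)}.$$
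A continuous $V:X\to[0,\infty)$ is an *ISS Lyapunov function* if there are $\alpha_2,\alpha,\sigma\in\mathcal K_\infty$ such that $0<V(x)\le\alpha_2(\|x\|)$ for $x\ne0$ and
$$\dot V_u(x)\le-\alpha(\|x\|)+\sigma(m(u))\quad\text{for all }x\text{ and }u. \tag{2}$$
It is *coercive* if $V(x)\ge\alpha_1(\|x\|)$ for some $\alpha_1\in\mathcal K_\infty$. It is *smooth* if $V\in C^1(X)\cap C^\infty(X\setminus\{0\})$.

As in [13], a *coercive quadratic $L^2$-ISS Lyapunov function* for $\Sigma(A,B)$ is a bounded coercive quadratic form $Q$ such that $\dot Q_u(x)\le-c\|x\|^2+C\|u(0)\|^2$ for all continuous $u$. The semigroup is *similar to a quasi-contraction semigroup* if $\|T(t)\|\le e^{\omega t}$ for some $\omega$ and some equivalent Hilbert norm.

**Definition 3 (Integrable kernel).** The operator $B$ has an *integrable kernel* if $T(t)B\in L(U,X)$ for $t>0$ and $t\mapsto T(t)B$ is Bochner integrable on $(0,1)$ with values in $L(U,X)$.

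This condition implies the first standing assumption. It holds for every semigroup when $B=0$, and a bounded input operator can always be moved into $f$. It also holds when $T$ is analytic and $B\in L(U,X_{-\theta})$ for some $\theta<1$, since then $T(t)B$ is norm continuous for $t>0$ and is $O(t^{-\theta})$. For analytic semigroups this includes every $p$-admissible $B$ with $p<\infty$, see [13, Section 5].

Replacing $A$ by $A-\omega$ and $f$ by $f+\omega x$ leaves the solutions of (1) unchanged. It also preserves admissibility, integrability of the kernel, and similarity to a quasi-contraction semigroup. We may therefore assume, whenever convenient, that
$$\|T(t)\|\le Me^{-t},\qquad t\ge0. \tag{3}$$

We use the following known facts.

**Lemma 1.**

1. If $G:X\to\mathbb R$ is continuous and both functions $\Lambda\|\cdot\|^2\pm G$ are convex for some $\Lambda$, then $G$ is differentiable and $DG$ is Lipschitz.
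2. If $X$ is separable, $G\in C^1(X)$ and $\varepsilon>0$, then there is $g\in C^\infty(X)$ with $|g-G|+\|Dg-DG\|\le\varepsilon$ on $X$.
3. If $X$ is separable, every bounded uniformly continuous function on $X$ is a uniform limit of $C^\infty$ functions with bounded first derivative.

If the given function in (2) or (3) vanishes for $\|x\|\le\delta$, the approximations can be chosen to vanish for $\|x\|\le\delta/2$.

**Proof.** For the first item see [9]. The second is the theorem of Moulis [15], see also [1]. The third follows by applying the second to the Lasry–Lions approximations [9]. For the last assertion, multiply by a fixed smooth function of $\|x\|^2$ that is $0$ for $\|x\|\le\delta/2$ and $1$ for $\|x\|\ge\delta$. $\square$

## 3 Smooth non-coercive ISS Lyapunov functions

**Theorem 1.** Let $X$ be separable, let $B$ have an integrable kernel, and let (1) be ISS. Then (1) has a smooth ISS Lyapunov function that is Lipschitz on bounded sets. Given any $q\in\mathcal K_\infty$, one can arrange that $\alpha(s)=q(s)$ in (2) for all large $s$.

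Throughout this section we assume the hypotheses of Theorem 1 and the normalization (3).

### 3.1 Derivatives along solutions

Put
$$\|v\|_w=\int_0^\infty\|T(s)v\|\,ds,\qquad W(x)=\int_0^\infty\|T(s)x\|^2ds,\qquad b=\int_0^\infty\|T(s)B\|\,ds.$$
Then $\|T(t)v\|_w\le\|v\|_w\le M\|v\|$, and $0<W(x)\le M^2\|x\|^2/2$ for $x\neq0$. Translation is continuous in $L^1$, so
$$\vartheta(s):=\sup_{0\le t\le s}\int_0^\infty\|T(\tau+t)B-T(\tau)B\|\,d\tau\longrightarrow0\qquad(s\downarrow0).$$

Suppose that $\ell\in X^*$ satisfies $|\ell v|\le L\|v\|_w$ for all $v$. Then $\|\ell T(t)B-\ell T(s)B\|\le L\vartheta(s)$ for $0<t\le s$. Hence the limit $\ell B:=\lim_{t\downarrow0}\ell T(t)B$ exists in $U^*$, and for all $s>0$,
$$\|\ell B\|\le Lb,\qquad\|\ell B-\ell T(s)B\|\le L\vartheta(s),\qquad\|\ell B\|\le L\vartheta(s)+\|\ell\|\,\|T(s)B\|. \tag{4}$$
By the last estimate, **for fixed $L$ the map $\ell\mapsto\ell B$ is uniformly continuous for the norm of $X^*$.**

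Let $\mathcal T$ be the algebra of those $G\in C^1(X)$ that satisfy $|DG(x)v|\le L\|v\|_w$, with $L$ uniform for $x$ in bounded sets. Whenever the limit exists, define
$$\mathcal AG(x)=\lim_{t\downarrow0}\frac{G(T(t)x)-G(x)}t,\qquad\mathcal LG(x,u)=\mathcal AG(x)+DG(x)\big(f(x,u)+Bu\big).$$
For example, $W\in\mathcal T$ and $\mathcal AW(x)=-\|x\|^2$.

**Lemma 2.** For $G\in\mathcal T$, $x\in X$ and locally bounded $u$,
$$G(\phi(t,x,u))-G(T(t)x)=\int_0^tDG(x)\big(f(x,u(s))+Bu(s)\big)\,ds+o(t).$$

**Proof.** Let $\ell_t$ be the average of $DG$ over the segment from $T(t)x$ to $\phi(t,x,u)$. The left-hand side equals
$$\int_0^t\ell_tT(t-s)\big(f(\phi(s,x,u),u(s))+Bu(s)\big)\,ds.$$
As $t\downarrow0$ we have $\ell_t\to DG(x)$ in $X^*$, with a common constant $L$. The adjoint semigroup is strongly continuous, so $\ell_tT(\tau)\to DG(x)$ uniformly for $0<\tau\le t$. By (4), $\ell_tT(\tau)B\to DG(x)B$ in the same sense. Finally, $f(\phi(s,x,u),u(s))-f(x,u(s))\to0$ by the Lipschitz property. $\square$

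### 3.2 A min–max construction

Fix $R\ge r>0$. Define $\delta=\delta(r)\le r$ by $\beta(\delta,0)=r$, and put
$$\rho(x)=\min\big\{1,\ (\|x\|-\gamma(r)-r)_+/r\big\},\qquad R'=MR+1.$$

A *plan* is a triple $a=(\tau,z,u)$, where $\tau\in[0,\infty)$ and $z,u$ are strongly measurable functions on $[0,\infty)$ with $\|z(t)\|\le R'$ and $\|u(t)\|\le r$. For $x\in X$ let
$$x_a(t)=T(t)x+\int_0^tT(t-s)\big(f(z(s),u(s))+Bu(s)\big)\,ds.$$
The function $z$ is a guess for the trajectory and is inserted into the nonlinearity in its place. For a fixed plan, $x_a$ is therefore affine in $x$.

**Lemma 3.** There is $L>0$ such that, for $\|x\|\le\delta$ and every plan,
$$\int_0^\tau\rho(z)\,dt\le L\int_0^\tau\|z-x_a\|\,dt.$$

**Proof.** Let
$$V_0(x)=\sup_{\|u\|_\infty\le r}\int_0^\infty\rho(\phi(t,x,u))\,dt.$$
For $x$ in a bounded set, ISS shows that these trajectories stay in a bounded set and that the integrand vanishes after a fixed time. By Gronwall's inequality, $V_0$ is Lipschitz on bounded sets. It is nonnegative and vanishes for $\|x\|\le\delta$. Concatenating inputs gives, for $\|u\|_\infty\le r$,
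$$V_0(\phi(t,x,u))+\int_0^t\rho(\phi(s,x,u))\,ds\le V_0(x).$$

By (3), all $x_a$ with $\|x\|\le\delta$ stay in one bounded set. Let $[t_0,t_1]\subset[0,\tau]$ have length at most $1$. Let $\bar x$ solve (1) on this interval with input $u$ and $\bar x(t_0)=x_a(t_0)$. By ISS, $\bar x$ also stays in a fixed bounded set. Gronwall's inequality gives
$$\sup_{[t_0,t_1]}\|\bar x-x_a\|\le C\int_{t_0}^{t_1}\|z-x_a\|\,dt.$$
Since $V_0$ and $\rho$ are Lipschitz on bounded sets, it follows that
$$V_0(x_a(t_1))+\int_{t_0}^{t_1}\rho(z)\,dt\le V_0(x_a(t_0))+L\int_{t_0}^{t_1}\|z-x_a\|\,dt.$$
Summing over a partition of $[0,\tau]$ proves the claim. $\square$

**Proposition 1.** For every $\eta\in(0,1]$ there is $S\in C^1(X)$ with globally Lipschitz derivative such that the following hold, with $L$ and $C$ independent of $\eta$.

(a) $S\ge0$, and $S(x)=0$ for $\|x\|\le\delta$.

(b) $|S(x)-S(x')|\le L\|x-x'\|_w$ for all $x,x'$.

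(c) $|S(T(t)x)-S(x)|\le C(1+\|x\|)\,t$ for all $x$ and $t\geq0$.

(d) If $\|u\|_\infty\le r$ and $\|\phi(s,x,u)\|\le R'$ on $[0,t]$, then
$$S(\phi(t,x,u))-S(x)\le\int_0^t\big(\eta-\rho(\phi(s,x,u))\big)\,ds.$$

**Proof.** Take $L$ from Lemma 3. Put $K=L^2/(4\eta)$ and
$$h(v)=\min_{v'\in X}\big\{L\|v'\|+K\|v-v'\|^2\big\}.$$
The function $h$ is nonnegative and $L$-Lipschitz, and $L\|v\|-\eta\le h(v)\le K\|v\|^2$. Moreover, $K\|v\|^2-h(v)$ is convex, being a supremum of affine functions.

For $y\in L^2(0,\infty;X)$ and a plan $a$, define
$$J(x,y,a)=2K\|y\|_{L^2}^2+\int_0^\tau\big(\rho(z)-\eta-h(z-x_a+y)\big)\,dt,$$
and put
$$S(x)=\inf_y\ \sup_aJ(x,y,a).$$

*Properties (a) and (b).* The choice $\tau=0$ shows that $S\ge0$. The choice $y=0$ and Lemma 3 show that $S(x)\le0$ for $\|x\|\le\delta$. We also have
$$|J(x,y,a)-J(x',y,a)|\le L\|x-x'\|_w. \tag{5}$$
Thus $S$ is finite everywhere and satisfies (b).

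*Differentiability.* Write $\xi=T(\cdot)x$, so that $\|\xi\|^2_{L^2}=W(x)$. The argument of $h$ is $y-\xi$ plus a function that depends only on $a$. The identity
$$2K\|y\|_{L^2}^2+2K\|\xi\|_{L^2}^2=K\|y+\xi\|_{L^2}^2+K\|y-\xi\|_{L^2}^2$$
therefore shows that $J(x,y,a)+2KW(x)$ is jointly convex in $(x,y)$. Taking the supremum over $a$ and then the infimum over $y$, we find that $S+2KW$ is convex.

The substitution $y=\tilde y+\xi$ gives
$$S(x)=\inf_{\tilde y}\big\{2K\|\tilde y+\xi\|_{L^2}^2+j(\tilde y)\big\},$$
where $j$ does not depend on $x$. Hence $S-2KW$ is an infimum of affine functions, and so it is concave. By Lemma 1, $DS$ exists and is Lipschitz.

*Properties (c) and (d).* Let $a$ be a plan with $\tau\ge t$. Let $a'$ be its remainder after time $t$, and let $y'=y(t+\cdot)$. Then
$$J(x,y,a)=\int_0^t\big(2K\|y\|^2+\rho(z)-\eta-h(z-x_a+y)\big)\,ds+J(x_a(t),y',a'). \tag{6}$$
We have $h(z-x_a+y)\le K\|y\|^2+L\|z-x_a\|$. Fix $z$ and $u$ on $[0,t]$, take the supremum over $a'$, and then the infimum over $y$. This yields
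$$S(x)\ge\int_0^t\big(\rho(z)-\eta-L\|z-x_a\|\big)\,ds+S(x_a(t)).$$
For $z=\phi(\cdot,x,u)$ we have $x_a=z$ on $[0,t]$, which proves (d). For $z=0$ and $u=0$ we obtain
$$S(T(t)x)\le S(x)+(1+LM\|x\|)\,t.$$

For the reverse estimate, let $y'$ be arbitrary. Put $y=0$ on $[0,t]$ and $y(t+\cdot)=y'$. If a plan has $\tau\le t$, then
$$J(x,y,a)\le t+2K\|y'\|^2_{L^2}\le t+\sup_{a'}J(T(t)x,y',a').$$
If $\tau>t$, then (5) and (6) give
$$J(x,y,a)\le t+J(T(t)x,y',a')+L\|x_a(t)-T(t)x\|_w.$$
Here
$$\|x_a(t)-T(t)x\|_w\le t\Big(M\sup_{\|z\|\le R',\,\|u\|\le r}\|f(z,u)\|+br\Big).$$
Thus $S(x)\le S(T(t)x)+Ct$, which completes the proof of (c). $\square$

The last step is the reason why $y$ ranges over all of $L^2(0,\infty;X)$, and not only over orbits of $T$. An orbit need not have a backward extension.

### 3.3 Smoothing along the semigroup

**Proposition 2.** For fixed $R\ge r>0$ there is a nondecreasing function $C_{r,R}:[0,\infty)\to(0,\infty)$ with the following property. For every $\varepsilon\in(0,1]$ there is $G\in\mathcal T\cap C^\infty(X)$ such that $\mathcal AG$ exists everywhere and:

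(i) $G(x)=0$ if $\|x\|\le\delta/(2M)$ or $W(x)\ge M^2R^2$;

(ii) $\mathcal LG(x,u)\le\varepsilon-\rho(x)$ for $\|x\|\le R$ and $\|u\|\le r$;

(iii) $\|DG(x)\|+|\mathcal LG(x,u)|\le C_{r,R}(s)$ for $\|x\|,\|u\|\le s$.

It will matter that the bound in (iii) does not depend on $\varepsilon$.

**Proof.** Let $\eta=\varepsilon/6$ and take $S$ from Proposition 1.

*Step 1: an inequality along the linear semigroup.* Let $\Pi$ be the metric projection onto the closed ball of radius $R'$, and put
$$H(x)=\rho(x)+\sup_{\|u\|\le r}DS(x)\big(f(\Pi x,u)+Bu\big).$$
By (b) and (4), $H$ is bounded independently of $\eta$. It is uniformly continuous by (4) and the Lipschitz continuity of $DS$. By (a), it vanishes for $\|x\|\le\delta$.

Let $\|x\|<R'$. Applying (d) and Lemma 2 to constant inputs gives
$$\limsup_{t\downarrow0}\frac{S(T(t)x)-S(x)}t\le\eta-H(x).$$
If $\|x\|\le R$, this applies at every point of the orbit $T(\cdot)x$. Hence
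$$S(T(t)x)-S(x)+\int_0^tH(T(s)x)\,ds\le\eta t,\qquad\|x\|\le R. \tag{7}$$

*Step 2: the smooth function.* By Lemma 1, choose $\tilde H\in C^\infty(X)$ with bounded derivative and $|\tilde H-H|\le\eta$. For each $t\in(0,1]$, choose $g_t\in C^\infty(X)$ with
$$|g_t-S|\le\eta t,\qquad\|Dg_t-DS\|\le t.$$
We take all these functions to vanish for $\|x\|\le\delta/2$. Define
$$G_t(x)=\frac1t\int_0^t\Big(g_t(T(s)x)+(t-s)\tilde H(T(s)x)\Big)\,ds.$$

The set $\{T(s)x:0\le s\le t\}$ is compact. Therefore each derivative of $g_t$ or $\tilde H$, evaluated at $T(s)x'$, converges uniformly in $s$ as $x'\to x$. We may thus differentiate under the integral any number of times, and $G_t\in C^\infty(X)$. Also, $G_t(x)=0$ for $\|x\|\le\delta/(2M)$.

Differentiating the identity
$$G_t(T(\tau)x)=\frac1t\int_\tau^{t+\tau}\Big(g_t(T(s)x)+(t+\tau-s)\tilde H(T(s)x)\Big)\,ds$$
at $\tau=0$ gives
$$\mathcal AG_t(x)=\frac1t\Big(g_t(T(t)x)-g_t(x)+\int_0^t\tilde H(T(s)x)\,ds\Big)-\tilde H(x).$$
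By (7) and (c),
$$\mathcal AG_t(x)\le5\eta-H(x)\quad(\|x\|\le R),\qquad|\mathcal AG_t(x)|\le C(1+\|x\|)\quad(x\in X), \tag{8}$$
where $C$ is independent of $\eta$ and $t$.

*Step 3: the derivative changes little.* Write $G_t=S_t+E_t$, where
$$S_t(x)=\frac1t\int_0^tS(T(s)x)\,ds.$$
Then
$$|DS_t(x)v|\le L\|v\|_w,\qquad|DE_t(x)v|\le\big(1+\|D\tilde H\|_\infty\big)\int_0^t\|T(s)v\|\,ds.$$
In particular $G_t\in\mathcal T$. By the second estimate and (4), both $DE_t(x)$ and $DE_t(x)B$ tend to zero as $t\downarrow0$, uniformly on $X$.

The derivative of $S_t-S$ is Lipschitz with a constant independent of $t$. By (c), $|S_t-S|\le C(2+R)t$ on the ball of radius $R+1$. Taylor's formula with increments of length $\sqrt t$ therefore gives
$$\sup_{\|x\|\le R}\|DS_t(x)-DS(x)\|=O(\sqrt t).$$
By (4), also $DS_t(x)B\to DS(x)B$ uniformly for $\|x\|\le R$.

We can now fix $t$ so small that $\|DE_t(x)\|\le1$ and $\|DE_t(x)B\|\le1$ on $X$, and that
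$$DG_t(x)\big(f(x,u)+Bu\big)\le H(x)-\rho(x)+\eta,\qquad\|x\|\le R,\ \|u\|\le r.$$
Together with (8), this proves (ii) and (iii) for $G_t$.

*Step 4: a cutoff.* Let $\psi\in C^\infty(\mathbb R)$ equal $1$ near $[0,M^2R^2/2]$ and $0$ on $[M^2R^2,\infty)$. Put $G=\psi(W)G_t$. Then (i) holds. Since $G=G_t$ near the ball of radius $R$, (ii) holds as well. The functions $DW$ and $\mathcal LW$ are bounded on bounded sets, and $|G_t(x)|\le(LM+1)\|x\|$. The product rule gives (iii). $\square$

### 3.4 Proof of Theorem 1

For $j\in\mathbb Z$ put
$$r_j=2^j,\qquad R_j=\gamma(r_j)+2r_j,\qquad\delta_j=\delta(r_j)/(2M).$$
All three sequences increase from $0$ to $\infty$. We apply Proposition 2 with $(r,R)=(r_j,R_{j+1})$. The corresponding function $\rho$ equals $1$ for $\|x\|\ge R_j$. Write $C_{j,k}=C_{r_j,R_{j+1}}(R_{k+1})$.

*Choice of weights.* There are numbers $c_j>0$ such that
$$\sum_{j<k}c_jC_{j,k}\le\frac{c_k}4\quad(k\in\mathbb Z),\qquad c_k\ge2q(R_{k+1})\quad(k\ge1). \tag{9}$$
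To construct them, put $c_0=1$. For $j=-1,-2,\dots$ choose $c_j$ with
$$c_jC_{j,-j}\le2^{j-2}\min\{c_{j+1},\dots,c_0\}.$$
This gives (9) for $k\le0$ and makes every sum in (9) converge. Then choose $c_1,c_2,\dots$ successively large enough.

*Choice of errors.* For each $j$, only finitely many $k\le j$ satisfy $R_{k+1}\ge\delta_j$. Choose $\varepsilon_j\in(0,1]$ so that $c_j\varepsilon_j\le2^{k-j-3}c_k$ for all these $k$. Let $G^j$ be the function given by Proposition 2 for $\varepsilon_j$, and put
$$V=\sum_{j\in\mathbb Z}c_jG^j.$$

*Regularity.* Since $W(x)>0$ for $x\ne0$, property (i) shows that the sum is locally finite on $X\setminus\{0\}$. Hence $V$ is $C^\infty$ there. On a bounded set the terms with large $j$ vanish, and the series and its derivative converge uniformly by (iii) and (9). Thus $V\in C^1(X)$, $V$ is Lipschitz on bounded sets, and $V(0)=0$. In particular $V(x)\le\alpha_2(\|x\|)$ for some $\alpha_2\in\mathcal K_\infty$.

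*Decay.* Let $R_k\le\|x\|\le R_{k+1}$ and $\|u\|\le r_k$. Use (iii) for $j<k$, and (i) and (ii) for $j\ge k$. This gives
$$\mathcal LV(x,u)\le\frac{c_k}4+\sum_{j\ge k}2^{k-j-3}c_k-c_k=-\frac{c_k}2.$$
Choose $\alpha\in\mathcal K_\infty$ with $\alpha(R_{k+1})\le c_k/2$ for all $k$ and with $\alpha=q$ on $[R_2,\infty)$. Put
$$\sigma_0(s)=\sup\big\{\big(\mathcal LV(x,u)+\alpha(\|x\|)\big)_+:\ x\ne0,\ \|u\|\le s\big\}.$$

For $s\le r_k$, only points with $\|x\|\le R_k$ contribute to this supremum. At such points only the terms with $\delta_j\le R_k$ contribute to $\mathcal LV$. Hence $\sigma_0$ is finite. As $k\to-\infty$, these terms are bounded by tails of the convergent series $\sum_{j<0}c_jC_{j,0}$. Hence $\sigma_0(s)\to0$ as $s\downarrow0$, and we can choose $\sigma\in\mathcal K_\infty$ with $\sigma\ge\sigma_0$.

Lemma 2 now gives (2) for $x\ne0$. For $x=0$, integrate (2) from the last zero of the trajectory in $[0,t]$. This gives $V(\phi(t,0,u))\le t\,\sigma(\|u\|_{L^\infty(0,t)})$, which proves (2) at the origin.

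*Positivity.* Since $\phi(t,x,0)\to0$, integrating (2) yields
$$V(x)\ge\int_0^\infty\alpha(\|\phi(t,x,0)\|)\,dt>0,\qquad x\ne0.\qquad\square$$

## 4 Coercive $C^2$ Lyapunov functions and the linear part

In this section $X$ need not be separable, and $B$ need not have an integrable kernel.

**Theorem 2.** Suppose that (1) has a coercive ISS Lyapunov function of class $C^2$ on $X\setminus\{0\}$. Then $T$ is similar to a quasi-contraction semigroup and $B$ is 2-admissible.

**Proof.** *Step 1: a ball of strong convexity.* Let $V$ be the Lyapunov function and put $\tilde V=(V-\alpha_2(2))_+^3$. This function belongs to $C^2(X)$ and vanishes for $\|x\|\le2$. By (2), it is nonincreasing along solutions with sufficiently small inputs. By coercivity, $\tilde V\ge1$ on the sphere of some radius $R$.

Stegall's variational principle [18] states that a lower semicontinuous function that is bounded below on a closed ball of a Hilbert space attains its minimum there after an arbitrarily small linear perturbation. So for some $v$ with $\|v\|<1/(4R)$, the function
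$$\tilde V(x)-\frac{\|x\|^2}{2R^2}-\langle v,x\rangle$$
attains its minimum on $\{\|x\|\le R\}$. It vanishes at $0$ and is positive on the sphere. The minimizer is therefore an interior point, and $D^2\tilde V\ge R^{-2}I$ there.

By continuity and the density of $D(A)$, there are $x_0\in D(A)$ and $\varrho>0$ such that
$$cI\le D^2\tilde V\le CI,\qquad\|D\tilde V\|\le C\qquad\text{on }\{\|x-x_0\|\le2\varrho\}.$$

*Step 2: an equivalent norm.* For $\|y\|\le\varrho$ put
$$Z(y)=\tilde V(x_0+y)+\tilde V(x_0-y)-2\tilde V(x_0).$$
This function is even, $Z(0)=0$, and $2cI\le D^2Z\le2CI$. Recall that $x_0\in D(A)$ and that $f$ is bounded on bounded sets. Hence, uniformly for small $y$ and small constant inputs $u$,
$$\phi(t,x_0\pm y,\pm u)=x_0\pm\big(T(t)y+\Phi_tu\big)+O(t).$$
Adding the monotonicity inequalities for the two signs gives, for such $y,u$ and small $t$,
$$Z(T(t)y+\Phi_tu)\le Z(y)+Ct.$$

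Let $N$ be the Minkowski functional of $\{Z\le\lambda\}$, where $\lambda>0$ is small. It is an equivalent norm. By convexity, $Z(y)\ge\lambda N(y)$ whenever $N(y)\ge1$ and $\|y\|\le\varrho$. Thus there is $r>0$ such that, for small $t$ and constant $u$,
$$N(T(t)y+\Phi_tu)\le1+Ct\qquad\text{if }N(y)\le1,\ \|u\|\le r. \tag{10}$$

By the implicit function theorem, $N$ is $C^2$ away from zero. Let $N(y)=1$ and $\ell=DN(y)$. Differentiating $Z(y/N(y))=\lambda$ twice gives
$$\tfrac12D^2(N^2)(y)[v,v]=(\ell v)^2+\frac{D^2Z(y)[v-(\ell v)y,\ v-(\ell v)y]}{DZ(y)y}.$$
This is bounded above and below by positive multiples of $\|v\|^2$, uniformly in $y$. By homogeneity, $N^2$ is strongly convex and has a Lipschitz derivative on $X$.

Convex conjugation interchanges these two properties [3, Theorem 18.15]. Let $N_*$ be the dual norm and $\Psi=N_*^2$. Then $D\Psi$ is Lipschitz, and there are $0<a_1\le a_2$ such that
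$$\Psi-a_1\|\cdot\|^2\quad\text{and}\quad a_2\|\cdot\|^2-\Psi\quad\text{are convex}. \tag{11}$$

For $\xi\in D(A^*)$, inequality (10) implies
$$N_*(T(t)^*\xi)+\langle\Phi_tu,\xi\rangle\le(1+Ct)N_*(\xi).$$
Differentiate at $t=0$ and maximize over $\|u\|\le r$. We obtain
$$D\Psi(\xi)A^*\xi+2rN_*(\xi)\|B^*\xi\|\le C\|\xi\|^2,\qquad\xi\in D(A^*). \tag{12}$$

*Step 3: Gaussian averaging.* Fix $e\in D(A^*)$ with $N_*(e)=1$. For a nonnegative finite-rank operator $\Gamma$, let $\mu(\Gamma)=\mathbb E\,\Psi(e+\zeta)$, where $\zeta$ is a centered Gaussian vector with covariance $\Gamma$. Covariances of independent vectors add. So (11) and Jensen's inequality give, for any two such operators,
$$a_1\operatorname{tr}\Gamma'\le\mu(\Gamma+\Gamma')-\mu(\Gamma)\le a_2\operatorname{tr}\Gamma'. \tag{13}$$

Let $\xi_1,\dots,\xi_n\in D(A^*)$ and $\zeta=\sum g_i\xi_i$, where the $g_i$ are independent standard Gaussian variables. Put
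$$\Gamma=\sum\xi_i\otimes\xi_i,\qquad\Delta=\sum\big(A^*\xi_i\otimes\xi_i+\xi_i\otimes A^*\xi_i\big),\qquad\nu=\sum\|B^*\xi_i\|^2.$$
Write $\Delta=\Delta_+-\Delta_-$ for the decomposition into positive and negative parts.

The covariance $\Gamma_t$ of $\zeta+tA^*\zeta$ satisfies $\Gamma_t+t\Delta_-\ge\Gamma+t\Delta_+$. By (13),
$$\mu(\Gamma_t)+ta_2\operatorname{tr}\Delta_-\ge\mu(\Gamma)+ta_1\operatorname{tr}\Delta_+.$$
Dividing by $t$ and letting $t\downarrow0$ yields
$$a_1\operatorname{tr}\Delta_+-a_2\operatorname{tr}\Delta_-\le\mathbb E\,D\Psi(e+\zeta)A^*\zeta.$$
We estimate the right-hand side by applying (12) to $e+\zeta$. Since $A^*e$ and $B^*e$ are fixed vectors, it is at most
$$C(1+\operatorname{tr}\Gamma)-2r\,\mathbb E\big[N_*(e+\zeta)\|B^*\zeta\|\big].$$

The vector $\zeta$ is symmetric, and $N_*(e+\zeta)+N_*(e-\zeta)\ge2$. The last expectation is therefore at least $\mathbb E\|B^*\zeta\|$. We have $\mathbb E\|B^*\zeta\|^2=\nu$ and $\mathbb E\|B^*\zeta\|^4\le3\nu^2$, so Hölder's inequality gives $\mathbb E\|B^*\zeta\|\ge\sqrt{\nu/3}$. Hence
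$$a_1\operatorname{tr}\Delta_+-a_2\operatorname{tr}\Delta_-+r\sqrt\nu\le C_0(1+\operatorname{tr}\Gamma),$$
where $C_0>0$ does not depend on the vectors $\xi_i$ or on their number.

Apply this to the vectors $\sqrt s\,\xi_i$, where $r\sqrt{s\nu}=2C_0$, and divide by $s$. If $\nu=0$, let $s\to\infty$ instead. With $c_0=r^2/(4C_0)$ we obtain
$$a_1\operatorname{tr}\Delta_+-a_2\operatorname{tr}\Delta_-+c_0\nu\le C_0\operatorname{tr}\Gamma. \tag{14}$$

*Step 4: separation.* The set $\mathcal P=\{P=P^*:a_1I\le P\le a_2I\}$ is convex, and it is compact in the weak operator topology. For $\xi\in D(A^*)$ consider the continuous affine function
$$\lambda_\xi(P)=2\langle PA^*\xi,\xi\rangle+c_0\|B^*\xi\|^2-C_0\|\xi\|^2.$$
Given $\xi_1,\dots,\xi_n$, let $P$ equal $a_1$ on the range of $\Delta_+$ and $a_2$ on its orthogonal complement. Then (14) says that $\sum\lambda_{\xi_i}(P)\le0$. Since $s\lambda_\xi=\lambda_{\sqrt s\xi}$, every nonnegative combination of the $\lambda_{\xi_i}$ is nonpositive at some point of $\mathcal P$.

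By separation in $\mathbb R^n$, the compact convex set $\{(\lambda_{\xi_i}(P))_i:P\in\mathcal P\}$ meets $(-\infty,0]^n$. By compactness, a single $P\in\mathcal P$ satisfies
$$2\langle PA^*\xi,\xi\rangle+c_0\|B^*\xi\|^2\le C_0\|\xi\|^2\qquad\text{for all }\xi\in D(A^*).$$
Thus $T^*$ is quasi-contractive for $\langle P\cdot,\cdot\rangle$, and $T$ is quasi-contractive for $\langle P^{-1}\cdot,\cdot\rangle$. Integrating along $T(t)^*\xi$ gives
$$\int_0^1\|B^*T(t)^*\xi\|^2dt\le C\|\xi\|^2.$$
By duality [19, Section 4.4], $B$ is 2-admissible. $\square$

## 5 Upgrading non-coercive ISS Lyapunov functions to coercive ones

We now come to the main result.

**Theorem 3.** Let $X$ be separable, let $B$ have an integrable kernel, and let (1) be ISS. The following statements are equivalent.

(i) System (1) has a smooth coercive ISS Lyapunov function.

(ii) System (1) has a coercive ISS Lyapunov function of class $C^2$ on $X\setminus\{0\}$.

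(iii) For some $\omega\ge0$, the system $\Sigma(A-\omega,B)$ has a coercive quadratic $L^2$-ISS Lyapunov function.

(iv) $T$ is similar to a quasi-contraction semigroup and $B$ is 2-admissible.

Suppose that in (iv) the operator $B$ is only required to be $p$-admissible for some $p\in(2,\infty)$. Then (1) still has a coercive $C^1$ ISS Lyapunov function whose derivative is locally Lipschitz on $X\setminus\{0\}$.

**Proof.** The implication (i) ⇒ (ii) is trivial, and (ii) ⇒ (iv) is Theorem 2. The implication (iii) ⇒ (iv) is contained in [13, Sections 2 and 4].

For the remaining claims, let $T$ be similar to a quasi-contraction semigroup and let $B$ be $p$-admissible, where $2\le p<\infty$. After a shift, (3) holds and $T$ is contractive for an equivalent Hilbert norm $\|\cdot\|_\circ$. The map $\Phi v=\int_0^\infty T(s)Bv(s)\,ds$ is then bounded from $L^p(0,\infty;U)$ to $X$. Adapting the required supply of Willems [20], put
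$$Q(x)=\inf_v\big\{\|x-\Phi v\|_\circ^2+\|v\|_{L^p}^p\big\}.$$

We have
$$Q(x)\le\|x\|_\circ^2,\qquad\|x\|_\circ\le Q(x)^{1/2}+CQ(x)^{1/p}.$$
So $Q$ lies between two $\mathcal K_\infty$ functions of $\|x\|$. The function $Q$ is convex and $Q-\|\cdot\|_\circ^2$ is concave. By Lemma 1, $DQ$ is Lipschitz, and $DQ(0)=0$. For $p=2$, $Q$ is the square of a quotient norm of a Hilbert space, and hence a quadratic form.

Given $u$ and $v$, put $v'(s)=u(t-s)$ for $s<t$ and $v'(s)=v(s-t)$ for $s\ge t$. Then
$$T(t)x+\Phi_tu-\Phi v'=T(t)(x-\Phi v),$$
and therefore
$$Q(T(t)x+\Phi_tu)\le Q(x)+\int_0^t\|u(s)\|^pds. \tag{15}$$

Let $p=2$. Apply (15) to the input $e^su(s)$ and multiply by $e^{-2t}$. This gives $\dot Q_u(x)\le-2Q(x)+\|u(0)\|^2$ for the system $\Sigma(A-1,B)$ and continuous $u$. Hence (iv) ⇒ (iii).

Now let $p\geq 2$ be arbitrary again. Along solutions of (1), inequality (15) and the bound $\|DQ(x)\|\le C\|x\|$ give
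$$\dot Q_u(x)\le m(u)^p+C\|x\|\sup_{\|v\|\le m(u)+1}\|f(x,v)\|\le q(\|x\|)+q(m(u))$$
for some $q\in\mathcal K_\infty$. By Theorem 1, there is a smooth ISS Lyapunov function $V$ whose decay rate satisfies $\alpha=2q$ near infinity.

Choose $\kappa\in C^1([0,\infty))\cap C^\infty((0,\infty))$ such that:

- $\kappa(0)=0$, and $0<\kappa'\le1$ on $(0,\infty)$;
- $\kappa'=1$ near infinity;
- $\kappa'(Q(x))\,q(\|x\|)\le\alpha(\|x\|)/2$ for all $x$.

Such a function exists because $Q$ lies between two $\mathcal K_\infty$ functions of the norm and $\alpha=2q$ near infinity. Then $V+\kappa\circ Q$ is coercive, and it satisfies (2) with $\alpha/2$ and $\sigma+q$. For $p=2$ it is smooth, which proves (iv) ⇒ (i). For $p>2$ it has the regularity stated in the last assertion. $\square$

**Example 1 (Semilinear wave equations).** On a bounded smooth domain $\Omega\subset\mathbb R^3$ consider
$$w_{tt}=\Delta w-w_t+F(w)+u,\qquad w|_{\partial\Omega}=0,$$
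where $F\in C^1(\mathbb R)$ and $|F'(s)|\le C(1+s^2)$. Take $X=H_0^1(\Omega)\times L^2(\Omega)$ and $U=L^2(\Omega)$, and put the damping and the input into $f$. Then $B=0$ and $T$ is a unitary group. By Theorem 3, the equation has a smooth coercive ISS Lyapunov function whenever it is ISS.

**Example 2 (Semilinear heat equations with boundary inputs).** On a bounded smooth domain consider $w_t=\Delta w+F(w)$, where $F$ is globally Lipschitz. Take $X=L^2(\Omega)$ and $U=L^2(\partial\Omega)$, and assume that the system is ISS. The admissibility facts used below are recalled in [13, Sections 5 and 6]. In both cases the kernel is integrable.

- For a Neumann input, $B$ is 2-admissible. Hence there is a smooth coercive ISS Lyapunov function.
- For a Dirichlet input, $B$ is $p$-admissible for $p>4$ but is not 2-admissible. There is a smooth non-coercive ISS Lyapunov function, and a coercive one whose derivative is locally Lipschitz away from zero. No coercive one is $C^2$ away from zero.

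## 6 A transport system without $C^2$ ISS Lyapunov functions

Boundary inputs of transport equations do not have integrable kernels. For such inputs, Theorem 1 and the implication (iv) ⇒ (ii) can both fail.

**Theorem 4.** There is an ISS system (1) with $X=L^2(0,1)\times\mathbb R$ and $U=\mathbb R$ that has the following properties.

(i) The nonlinearity $f$ is $C^\infty$ and does not depend on $u$.

(ii) $\Sigma(A,B)$ has a coercive quadratic $L^2$-ISS Lyapunov function.

(iii) System (1) has no ISS Lyapunov function of class $C^2$ on $X\setminus\{0\}$, coercive or not.

**Proof.** Write $x=(w,y)$. The function
$$d_0(w,y)=\min\big\{1,\ \|(|w|-|y|)_+\|_{L^2}\big\}$$
is bounded and Lipschitz. By Lemma 1 there is $d\in C^\infty(X)$ with bounded derivative and $|d-d_0|\le1/6$. Consider
$$w_t+w_\zeta=0\quad(0<\zeta<1),\qquad w(t,0)=u(t),\qquad\dot y=-y+3d(w,y)\,y.$$
Here $f(x)=(0,3d(w,y)y)$, so (i) holds. For the linear part, the form $Q(x)=\int_0^1e^{-\zeta}w^2d\zeta+y^2$ satisfies $\dot Q_u\le-Q+|u(0)|^2$. This gives (ii).

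*The system is ISS.* We have $|y(t)|\le e^{5t/2}|y(0)|$ for all $t$. For $t\ge1$, $|w(t,\cdot)|\le\|u\|_\infty$ almost everywhere. At such times $|y|\ge\|u\|_\infty$ implies $d_0=0$, and hence $3d-1\le-1/2$. It follows that
$$\|\phi(t,x,u)\|\le Ce^{-t/2}\|x\|+2\|u\|_\infty.$$

*A local comparison.* Suppose that $V$ is an ISS Lyapunov function of class $C^2$ on $X\setminus\{0\}$. By (2), there is $R>0$ such that $\dot V_u(x)\le-2$ whenever $\|x\|>R$ and $\|u\|_\infty\le1$. Fix an integer $n>4R$.

Divide $[0,t]$ into $n^2$ equal cells. A *pulse of length $t$* is an input that equals $n$ or $-n$ on one cell and vanishes on the others. Its squared $L^2$ norm is $t$. We claim that for every $x$ with $\|x\|>R$ there is a pulse $u$ of some length $t\le1/4$ such that
$$V(\phi(t,x,u))<V(x)-t. \tag{16}$$

Let $u^1$ take independent, uniformly random values $\pm1$ on the cells. Let $u^2$ be a uniformly random pulse. In both cases, the vector of cell values has mean zero and identity covariance.

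For every realization $u$ of either input, Gronwall's inequality for the $y$ component gives
$$\phi(t,x,u)=x^0(t)+\Phi_tu+O(t^{3/2}),\qquad x^0(t)=\phi(t,x,0),\qquad\|\Phi_tu\|=\sqrt t.$$
Since $D^2V$ is continuous at $x$,
$$V(\phi(t,x,u))=V(x^0(t))+DV(x^0(t))\Phi_tu+\tfrac12D^2V(x)[\Phi_tu,\Phi_tu]+o(t).$$
The expectations of the displayed terms depend only on the mean and covariance of $u$. Therefore
$$\mathbb E\,V(\phi(t,x,u^2))=\mathbb E\,V(\phi(t,x,u^1))+o(t)\le V(x)-2t+o(t).$$
This proves (16).

*A trajectory along which $V$ is unbounded below.* Let $y(0)=n/4$, and let $w(0)$ be the profile produced by four successive pulses of length $1/4$. Apply any succession of pulses of length at most $1/4$.

Then $w(t)$ takes only the values $0$ and $\pm n$. Each time window of length $1$ contains complete pulses of total length at least $1/2$, so $\|w(t)\|^2\ge1/2$. Whenever $y=n/4$, we thus have
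$$d_0\ge\frac3{4\sqrt2}>\frac12,$$
and hence $\dot y>0$. Consequently $y(t)\ge n/4>R$ throughout.

We now choose the pulses recursively. At the current state $x_k$, take a pulse satisfying (16) whose length $t_k\le1/4$ exceeds half the supremum of all such lengths.

Suppose that $\sum t_k<\infty$. The concatenated input is bounded, so $x_k$ converges to some $x_*$ with $\|x_*\|>R$. By continuity, a pulse that satisfies (16) at $x_*$ also satisfies it at $x_k$ for all large $k$. Then $t_k$ is bounded away from zero, a contradiction.

Hence $\sum t_k=\infty$, and $V(x_k)\le V(x_0)-\sum_{i<k}t_i\to-\infty$. This contradicts $V\ge0$ and proves (iii). $\square$

## 7 Summary and closing remarks

The table lists what has been proved for ISS systems (1) on separable Hilbert spaces. Regularity refers to $X\setminus\{0\}$.

| Integrable kernel | $T$ similar to a quasi-contraction semigroup | Admissibility of $B$ | ISS Lyapunov function, coercivity not required | Coercive ISS Lyapunov function |
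|---|---|---|---|---|
| yes | yes | 2-admissible | $C^\infty$ exists | $C^\infty$ exists |
| yes | yes | $p$-admissible for some $p<\infty$, but not for $p=2$ | $C^\infty$ exists | $C^{1,1}_{\rm loc}$ exists, $C^2$ does not |
| yes | no | any | $C^\infty$ exists | $C^2$ does not exist |
| no | yes | 2-admissible | $C^2$ may not exist | $C^2$ may not exist |

For integrable kernels, the two tasks of a Lyapunov function separate. Decay can always be certified by a smooth function, however rough the Lipschitz nonlinearity is. Coercivity can be added smoothly exactly when the quadratic problem studied in [13] is solvable for a shift of the linear part.

Two questions are left open. We obtain only one derivative at the origin. The finite-dimensional device of flattening $V$ near zero needs bounds for its higher derivatives on annuli, and our construction does not supply them. Also, Theorem 4 does not say which transport systems with boundary inputs do have smooth Lyapunov functions. Its proof suggests that the answer involves the mean square of the input over short times, in addition to its amplitude.

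## References

1. D. Azagra, R. Fry, J. Gómez Gil, J. A. Jaramillo, M. Lovo. $C^1$-fine approximation of functions on Banach spaces with unconditional basis. *Q. J. Math.* 56, 2005.
2. P. Bachmann, A. Mironchenko. Converse Lyapunov theorem for input-to-state stability of infinite-dimensional systems. arXiv:2611.12601, 2026.
3. H. H. Bauschke, P. L. Combettes. *Convex Analysis and Monotone Operator Theory in Hilbert Spaces*, 2nd ed. Springer, 2017.
4. F. H. Clarke, Yu. S. Ledyaev, R. J. Stern. Asymptotic stability and smooth Lyapunov functions. *J. Differential Equations* 149, 1998.
5. R. Deville, G. Godefroy, V. Zizler. *Smoothness and Renormings in Banach Spaces*. Longman, 1993.
6. B. Jacob, A. Mironchenko, J. R. Partington, F. Wirth. Noncoercive Lyapunov functions for input-to-state stability of infinite-dimensional systems. *SIAM J. Control Optim.* 58, 2020.
7. H. J. Kushner. *Approximation and Weak Convergence Methods for Random Processes*. MIT Press, 1984.
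8. S. Kwapień. Isomorphic characterizations of inner product spaces by orthogonal series with vector valued coefficients. *Studia Math.* 44, 1972.
9. J.-M. Lasry, P.-L. Lions. A remark on regularization in Hilbert spaces. *Israel J. Math.* 55, 1986.
10. Y. Lin, E. D. Sontag, Y. Wang. A smooth converse Lyapunov theorem for robust stability. *SIAM J. Control Optim.* 34, 1996.
11. R. K. Miller, G. R. Sell. Volterra integral equations and topological dynamics. *Mem. Amer. Math. Soc.* 102, 1970.
12. A. Mironchenko, C. Prieur. Input-to-state stability of infinite-dimensional systems: recent results and open questions. *SIAM Rev.* 62, 2020.
13. A. Mironchenko, F. L. Schwenninger. Quadratic ISS Lyapunov functions for linear analytic systems. arXiv:2303.15093.
14. A. Mironchenko, F. Wirth. Lyapunov characterization of input-to-state stability for semilinear control systems over Banach spaces. *Systems Control Lett.* 119, 2018.
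15. N. Moulis. Approximation de fonctions différentiables sur certains espaces de Banach. *Ann. Inst. Fourier* 21, 1971.
16. E. D. Sontag. Smooth stabilization implies coprime factorization. *IEEE Trans. Automat. Control* 34, 1989.
17. E. D. Sontag, Y. Wang. On characterizations of the input-to-state stability property. *Systems Control Lett.* 24, 1995.
18. C. Stegall. Optimization of functions on certain subsets of Banach spaces. *Math. Ann.* 236, 1978.
19. M. Tucsnak, G. Weiss. *Observation and Control for Operator Semigroups*. Birkhäuser, 2009.
20. J. C. Willems. Dissipative dynamical systems. Part I: General theory. *Arch. Rational Mech. Anal.* 45, 1972.
21. J. Zheng, G. Zhu. Unified Lyapunov method for ISS of PDEs: a tutorial on constructing generalized Lyapunov functionals for parabolic and hyperbolic equations. arXiv:2605.01344, 2026.
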